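\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Yy}{\mathcal{Y}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\rev}{\mathit{rev}}
\newcommand{\rgt}{\mathit{rgt}}

\title{A Triangle-Inequality Proof of the Sample Complexity Bound\\
for Contextual Auction Design}
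\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auction learned from data is useful only if its revenue and regret on the
training set predict their expected values. Duan et al.\ (2022) give an explicit
sample size that guarantees this for a whole class of contextual auctions. Their
proof passes through covers of three auxiliary classes: payments, utilities and
regrets. In this note, we prove the same theorem, with the same constants,
without any of these classes. We subtract one mechanism from another and use the
fact that regret obeys a triangle inequality. One displayed inequality then
reduces the theorem to a single use of Hoeffding's inequality and the union
bound. The argument also divides the sample size for $n$ bidders by $(2-1/n)^2$,
and its approximation error is exactly optimal.
\end{abstract}

\section{Introduction}

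Revenue-optimal auctions are well understood when one item is
sold~\citep{myerson1981optimal}. For several items, \citet{dutting2019optimal}
proposed to learn the auction from samples, by maximizing empirical revenue while
driving empirical regret to zero. \citet{duan2022context} brought this approach
to auctions in which bidders and items carry public contexts. Their main theorem
(Theorem~2.6 there) says how many samples make both empirical quantities reliable
throughout a class of mechanisms, in terms of its covering number.

Most of their proof is spent on regret, which contains a maximization over
misreports. A cover of the mechanisms is converted into a cover of the utility
profiles, and this is converted into a cover of the regret profiles by comparing
best responses. Revenue is handled separately, through a cover of the payment
rules.

\paragraph{Main Contributions}
We give a proof that needs none of these conversions. Utility is linear in the
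mechanism, so the formula for total regret makes sense for the difference $a-c$
of two mechanisms, and
\[
  \rgt^{a}-\rgt^{c}\;\le\;\rgt^{a-c}\;\le\;(n+1)\,\|a-c\|.
\]
The first inequality is subadditivity of the supremum. The second counts bid
profiles: regret involves one misreport for each of the $n$ bidders, and the
truthful profile. The only outside result we use is Hoeffding's inequality, which
the original proof uses too. As a by-product, $n+1$ replaces the original factor
$2n$.

\paragraph{Further Related Work}
The passage from mechanisms to utilities to regrets is due to
\citet{dutting2019optimal}. It is retained by \citet{duan2022context}, and by
\citet{ravindranath2023data} for data markets. \citet{qin2022benefits} state
their bound through covering numbers of payments and utilities, and likewise
convert a utility cover into a regret cover.

The ingredients of our argument have precedents. Concentration on a finite cover
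is classical (see, e.g., \citealp{cucker2002mathematical}). It is also the
probabilistic step of \citet{duan2022context}, and we claim no novelty for it.
The proof closest to ours in outline is that of
\citet[Theorem~5.11]{duan2021nash}, who combine this step with a Lipschitz bound
for the loss of a Nash equilibrium approximator. In normal-form games, regret is
known to be $2$-Lipschitz in the
utilities~\citep{tuyls2020bounds,cousins2022computational}. Subadditivity of the
supremum also underlies the fact that symmetrizing an auction cannot increase its
expected regret under a symmetric prior~\citep[Theorem~3.1]{qin2022benefits}. Our
contribution is to apply it to the difference of two mechanisms, which removes
the auxiliary classes and yields the sharp constant.

\paragraph{Organization}
Section~\ref{sec:setting} fixes the model and states the theorem.
Section~\ref{sec:architecture} compares the two proofs, and
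Section~\ref{sec:conclusion} concludes. The entire proof is in
Appendix~\ref{app:proof}. Appendix~\ref{app:tight} contains an example on
sharpness, which the proof does not use.

\section{Contextual Auction Design}
\label{sec:setting}

We work in the model of \citet{duan2022context}.

\subsection{Contextual Auction}

There are $n$ bidders with contexts $x\in\Xx^n$ and $m$ items with contexts
$y\in\Yy^m$. Bidder $i$ has an additive valuation
$v_i=(v_{i1},\dots,v_{im})\in\Vv_i\subseteq\RR_{\ge0}^m$, so a set $S$ of items is
worth $v_i(S)=\sum_{j\in S}v_{ij}$ to her. She submits a bid $b_i\in\Vv_i$. Let
$\Vv=\Vv_1\times\dots\times\Vv_n$ and $\Zz=\Vv\times\Xx^n\times\Yy^m$, and write
$(b_i,v_{-i})$ for the profile $v$ with $v_i$ replaced by $b_i$.

\begin{definition}[Mechanism and utility]
\label{def:utility}
A mechanism is a pair $a=(g,p)$ of maps on $\Zz$. On input $(b,x,y)$, it gives
item $j$ to bidder $i$ with probability $g_{ij}(b,x,y)$, where
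$\sum_i g_{ij}\le1$, and charges her $p_i(b,x,y)\ge0$. Her utility is
\[
  u_i^a(v_i,b,x,y)=\sum_{j=1}^m g_{ij}(b,x,y)\,v_{ij}-p_i(b,x,y).
\]
\end{definition}

\begin{definition}[IR]
A mechanism $a$ is \emph{individually rational} (IR) if $u_i^a(v_i,v,x,y)\ge0$
for every bidder $i$ and every $(v,x,y)\in\Zz$.
\end{definition}

\subsection{Contextual Auction Design as a Learning Problem}

The designer looks for high expected revenue and zero expected regret.

\begin{definition}[Revenue and regret]
\label{def:regret}
At $z=(v,x,y)$, the ex-post regret of bidder $i$ is
\[
  \rgt_i^a(z)=\sup_{b_i\in\Vv_i}u_i^a(v_i,(b_i,v_{-i}),x,y)-u_i^a(v_i,v,x,y).
\]
The total regret is $\rgt^a(z)=\sum_i\rgt_i^a(z)$, and the revenue is
$\rev^a(z)=\sum_i p_i(z)$.
\end{definition}

She sees independent samples $z^{(1)},\dots,z^{(L)}$ from an arbitrary
distribution $\Dd$ on $\Zz$. The \emph{generalization gap} of a bounded function
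$f$ on $\Zz$ is
\[
  \Delta(f)=\Big|\EE_{z\sim\Dd}f(z)-\frac1L\sum_{\ell=1}^L f(z^{(\ell)})\Big|.
\]
As usual, revenue and regret are taken to be measurable, so that their
expectations are defined.

\subsection{Sample Complexity}

The $\ell_{\infty,1}$-distance between mechanisms $a$ and $c$ is $\|a-c\|$, where
\[
  \|(g,p)\|=\sup_{z\in\Zz}\Big(\sum_{i,j}|g_{ij}(z)|+\sum_i|p_i(z)|\Big).
\]
For a class $\Mm$ of mechanisms, $\Nn_{\infty,1}(\Mm,r)$ is the least size of a
set $\Cc\subseteq\Mm$ of \emph{centers} such that each member of $\Mm$ is within
distance $r$ of a center. The theorem also holds if centers outside $\Mm$ are
allowed (Remark~\ref{rem:external}).

\begin{theorem}[\citealp{duan2022context}, Theorem~2.6]
\label{thm:main}
Suppose that $v_i(S)\le1$ for every bidder $i$, every $v_i\in\Vv_i$ and every set
$S$ of items. Let $\Mm$ be a class of IR mechanisms, let
$\epsilon,\delta\in(0,1)$, and let
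\[
  L\ge\frac{9n^2}{2\epsilon^2}
  \Big(\ln\frac4\delta+\ln\Nn_{\infty,1}\big(\Mm,\tfrac{\epsilon}{6n}\big)\Big).
\]
Then, with probability at least $1-\delta$, simultaneously for all $a\in\Mm$,
\[
  \Delta(\rev^a)\le\epsilon
  \qquad\text{and}\qquad
  \Delta(\rgt^a)\le\epsilon.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:proof}.

\section{Proof Architecture}
\label{sec:architecture}

The original proof~\citep[Appendix~E]{duan2022context} equips each auxiliary
class with a distance and proves three comparisons of covering numbers: payments
with mechanisms, regrets with utilities, and utilities with mechanisms. The
second comparison selects a best response under each of two mechanisms and tests
it in the other. A general uniform convergence lemma is then applied twice, to
two different covers.

Our proof has one distance and one cover. After the subtraction there is only one
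utility function per bidder to maximize, namely that of $a-c$. It is small at
every bid, so we never have to locate a best response, or even assume that one
exists. The resulting estimate, Lemma~\ref{lem:triangle}, takes the place of all
three comparisons. Revenue and regret are then controlled together, at the same
centers.

\begin{remark}[A sharper bound]
\label{rem:sharper}
Leave $r$ and $t$ free in Appendix~\ref{app:final}. The same lines show, for each
$r>0$, that with probability at least $1-\delta$ both gaps are at most
\begin{equation}
\label{eq:general}
  2(n+1)\,r+n\sqrt{\frac{\ln\big(4\Nn_{\infty,1}(\Mm,r)/\delta\big)}{2L}}
\end{equation}
throughout $\Mm$. At $r=\epsilon/(6n)$, the second term may be as large as
$(2-1/n)\,\epsilon/3$. Hence the sample size in Theorem~\ref{thm:main} can be
divided by $(2-1/n)^2$. Appendix~\ref{app:tight} shows that the coefficient
$2(n+1)$ is optimal for every $n\ge2$.
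\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The sample complexity bound for contextual auctions follows from a triangle
inequality for regret and from concentration at the centers of one cover. The
contexts stay fixed throughout the deterministic step, so they need no separate
treatment. Since that step is sharp, further improvements must come from the
concentration step or from more information about the class.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Basic Facts}

No allocation is worth more than $\sum_j v_{ij}\le1$ to bidder $i$. As payments
are nonnegative, her utility is at most $1$ at any bid. By IR, it follows that
$p_i\le1$ and $\rgt_i^a\le1$. The choice $b_i=v_i$ gives $\rgt_i^a\ge0$. Thus
$\rev^a$ and $\rgt^a$ take values in $[0,n]$ for all $a\in\Mm$.

For a fixed measurable $f\colon\Zz\to[0,n]$ and $t>0$, the inequality of
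\citet[Theorem~2]{hoeffding1963} states that
\begin{equation}
\label{eq:hoeffding}
  \PP[\Delta(f)>t]\le2e^{-2Lt^2/n^2}.
\end{equation}

\subsection{Important Lemma}

We use the formulas of Definitions~\ref{def:utility} and~\ref{def:regret} for
every pair $(g,p)$ of finite norm, whether or not it is a mechanism.

\begin{lemma}
\label{lem:triangle}
For any two such pairs $a,c$ and for $f\in\{\rev,\rgt\}$, we have
$|f^a-f^c|\le(n+1)\|a-c\|$ everywhere on $\Zz$.
\end{lemma}

\begin{proof}
Let $h=a-c$. Fix $z=(v,x,y)$, and omit $x,y$ from the notation. For revenue,
$|\rev^a-\rev^c|=|\rev^h|\le\|h\|$. For regret, $0\le v_{ij}\le1$ gives
$\sum_i|u_i^h(v_i,b)|\le\|h\|$ at every bid profile $b$. Since
$u_i^a=u_i^c+u_i^h$, and the supremum of a sum is at most the sum of the suprema,
\[
  \rgt^a-\rgt^c\;\le\;\rgt^h
  \;=\;\sum_{i=1}^n\sup_{b_i\in\Vv_i}u_i^h(v_i,(b_i,v_{-i}))
       -\sum_{i=1}^n u_i^h(v_i,v)
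  \;\le\;n\|h\|+\|h\|.
\]
Now exchange $a$ and $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:final}

\begin{proof}
Put $r=\epsilon/(6n)$ and $t=\epsilon/3$, and fix a smallest set $\Cc$ of centers
for radius $r$. Apply \eqref{eq:hoeffding} and the union bound to the $2|\Cc|$
functions $\rev^c,\rgt^c$ with $c\in\Cc$. All their gaps are at most $t$, except
with probability at most $4|\Cc|e^{-2Lt^2/n^2}$, which is at most $\delta$ by the
assumption on $L$.

Suppose that these gaps are at most $t$. Take any $a\in\Mm$, a center $c$ with
$\|a-c\|\le r$, and $f\in\{\rev,\rgt\}$. By Lemma~\ref{lem:triangle}, replacing
$f^c$ by $f^a$ moves the expectation and the sample mean by at most $(n+1)r$
each. Therefore
\[
  \Delta(f^a)\le t+2(n+1)r\le t+4nr=\epsilon.\qedhere
\]
\end{proof}

\begin{remark}[Centers outside $\Mm$]
\label{rem:external}
If $c\notin\Mm$, use $\min\{n,\max\{0,f^c\}\}$ in place of $f^c$. This function
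has values in $[0,n]$, and at each point it is at least as close to
$f^a\in[0,n]$ as $f^c$ is. The proof is otherwise unchanged.
\end{remark}

\section{Sharpness of the Approximation Term}
\label{app:tight}

Let $n\ge2$ and $0<r\le1/(8n)$. We construct an IR class with
$\Nn_{\infty,1}(\Mm,r)=1$ in which, for every $L$, some member almost surely has
regret gap $2(n+1)r$. The second term of \eqref{eq:general} tends to zero as $L$
grows, so the first term cannot be reduced.

There is one item, the contexts are constant, and the values are independent and
uniform on $\Vv_i=[\frac12,1]$. Each bidder receives the item with probability
$1/n$, whatever the bids. Her regret is then her truthful payment minus the least
payment she can reach by changing her bid.

The center $c$ charges $r$ to a bidder who bids $1$, and $3r$ to any other
bidder. For a finite set $T\subset[\frac12,1)$, let $s(b)=-1$ if some bid lies in
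$T$, and $s(b)=1$ otherwise. Obtain $a_T$ from $c$ by two changes:
\begin{itemize}
\item if no bid equals $1$, add $s(b)\,r$ to the payment of bidder $1$;
\item if exactly one bidder bids $1$, subtract $s(b)\,r$ from her payment.
\end{itemize}
Let $\Mm$ consist of $c$ and all the $a_T$. Payments lie in
$[0,4r]\subseteq[0,\frac1{2n}]$, so these mechanisms are IR. Also
$\|a_T-c\|=r$, so one center suffices.

Almost surely no sampled value equals $1$. Let $T$ be the set of all sampled
values. At a sampled profile, $s=-1$ even after one bidder deviates, because
$n\ge2$. The truthful payments total $(3n-1)r$, and each bidder's least payment
is $2r$. So the total regret there is $(n-1)r$. A fresh profile almost surely has
no value in $T\cup\{1\}$. Its truthful payments total $(3n+1)r$, and each bidder
can pay $0$ by bidding $1$. So the total regret there is $(3n+1)r$. Hence
$\Delta(\rgt^{a_T})=(3n+1)r-(n-1)r=2(n+1)r$.

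\end{document}
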